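# Discovering Smoothed Action-Dependent Relevance among Independent Contexts: How Often May the Logging Policy Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

A logging policy that learns from its own data controls which rewards are recorded, and may thereby conceal which contexts matter. We study how this depends on the number $s$ of policy updates. There are $D$ independent discrete contexts with non-degenerate marginals, and rewards are binary. Each action's mean reward is an arbitrary function of $O(\log D)$ unknown contexts, bounded away from 0 and 1, plus a random perturbation of at least inverse-polynomial size that the logger does not know in advance. Every logging policy gives each action a constant overall share and at least inverse-polynomial probability at each context. The policies and update times are otherwise arbitrary and unknown.

We give an algorithm that recovers the relevant contexts of every action, and a near-optimal policy, from $\mathrm{poly}(D,s)$ records in time $D^{O(\log(2+s/\log D))}$. This is polynomial for $O(\log D)$ updates. Conversely, for $\log D\ll s\le D^c$ with a small constant $c$, we construct a nearly uniform logger whose polynomial-size log defeats every sum of tests that each read $o(\log(s/\log D))$ contexts. It also defeats every polynomial of degree $o(\log D\cdot\log(s/\log D))$. The first of these bounds is tight. Both are unconditional, but they concern these classes of statistics rather than all algorithms.

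## I. Introduction

A clinical log may record thousands of patient attributes, although the effect of each treatment depends on only a few. Atan, Tekin, Xu and van der Schaar [1] asked how to discover this *action-dependent relevance* without knowing the logging strategy. Their formulation allows actions to depend on earlier records, and allows the log to combine several strategies. They proposed LEAR-ICT, which scores one context type at a time, and LEAR-CCT, which searches all $\binom DR$ sets of $R$ types.

The question left open is when the combinatorial search can be avoided. For worst-case rewards, the problem contains junta learning, which is believed to be intractable. For generic rewards, independent contexts and uniform logging, it is easy, because each relevant context has a detectable marginal effect.

Adaptive logging creates two difficulties between these extremes. First, a policy can make irrelevant contexts look relevant. Second, a logger that has estimated the rewards can select records so that the marginal effects of the relevant contexts cancel. More data need not help, since the logger's estimates improve as the log grows.

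We show that the outcome is governed by how often the policy changes. Our contributions, under the assumptions summarized in the abstract and stated in Section IV-A, are as follows.

- We give an algorithm, ECHO, for any logger with at most $s$ updates at unknown, data-dependent times. Its only exhaustive search is over sets of $O(\log(2+s/\log D))$ types, whatever the value of $R$ (Theorem 1).
- We obtain polynomial time for $R=O(\log D)$ and $s=O(\log D)$. This covers loggers that retrain whenever the dataset doubles, however they retrain (Corollary 1).
- We prove that the logarithmic threshold is sharp for sums of tests on few context types. Against an explicit logger with $\log D\ll s\le D^c$ updates, the number of types that must be read jointly is $\Theta(\log(s/\log D))$ (Theorem 2 and Corollary 2). Exhaustive search still succeeds on the same log.

The following heuristic explains the threshold. After $t$ records, the logger knows an effect only to within about $t^{-1/2}$. If it keeps its policy for another $\gamma t$ records, the uncancelled effect inflates the variance of a standardized correlation by about $\gamma$. This supplies about $\gamma^2$ units of evidence. A set of $k$ relevant types carries about $2^k$ effects, and a polynomial-size log has about $\gamma^{-1}\log D$ such stretches. The total evidence $2^k\gamma\log D$ must exceed the multiple-testing cost $k\log D$. With $s$ updates, the logger can force $\gamma\approx(\log D)/s$.

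## II. Related Work

Learning from logged bandit feedback is often based on propensity weighting [2], [3]. The relevance model comes from [1], and its online counterpart from [4]. Policies with logarithmically many updates are common in bandit learning [5], [6]. Work on adaptively collected data studies estimation bias and valid inference [7], [8]. Our concern is the effect of adaptivity on the search for relevant contexts.

Known worst-case algorithms for $R$-juntas take time $D^{\Omega(R)}$ [9], [10], and distribution-free learning is hard under lattice assumptions [11]. Random juntas are easy under the uniform distribution [12]. Polynomial time is also possible for smoothed product distributions [13], [14], smoothed Markov random fields [15], and staircase functions [16]. These results use independent examples whose distribution does not respond to observed labels. We borrow from [13], [14] the idea of growing sets one variable at a time and bounding their number by Parseval's identity. Our new ingredients are a test that uses the logger's remaining posterior uncertainty at many time scales, and a counting argument for the sets that pass it.

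On the negative side, a distribution chosen with knowledge of a random target can make it hard for statistical queries [17]. Small corruptions can also defeat greedy heuristics in smoothed models [18]. Our logger must learn the perturbation from the same records that the learner sees. The lower bound uses the low-degree framework [19], its coordinate-degree version [20], and the device of removing a rare bad event [21].

## III. Problem Formulation

Let $\mathcal D=\{1,\dots,D\}$ be the context types and $\mathcal A=\{1,\dots,K\}$ the actions. The log is
$$\mathcal Z=(\boldsymbol x(n),a(n),y(n))_{n=1}^N,$$
given in chronological order. The context vectors are i.i.d. Action $a$ has an unknown relevant set $\mathcal R(a)$ of size at most $R$, where $1\le R\le D$. Its mean reward is $\bar y_a(\boldsymbol x_{\mathcal R(a)})$. We call a value $z$ of $\boldsymbol x_{\mathcal R(a)}$ a *cell*, and $\bar y_a$ a *table*.

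The tables are *smoothed*:
$$\bar y_a(z)=b_a(z)+\xi_a(z).$$
The base tables $b_a$ are arbitrary. The $\xi_a(z)$ are independent and uniform on $[-\sigma,\sigma]$, and are drawn once, before logging starts.

Before record $n$, the logger chooses a policy $\pi_n(\cdot\mid\boldsymbol x)$ as a function of the earlier records and an independent random seed. It then draws $a(n)$ from $\pi_n(\cdot\mid\boldsymbol x(n))$. The logger may know the context distribution, the relevant sets and the base tables. It has unlimited computing power, and its policies may depend on all $D$ contexts. An *update* is an index $n$ with $\pi_{n+1}\ne\pi_n$.

The learner sees only $\mathcal Z$ and the numerical parameters of the model. It sees neither propensities nor update times.

## IV. Algorithm

### A. Assumptions

Fix constants $\lambda,\eta\in(0,1/2]$.

**Assumption 1. (Contexts and Rewards)**

A1. The context types are mutually independent. Each takes at least two values, and every value has probability at least $\lambda$.

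A2. Given the tables, the past, and the current context and action, the reward is Bernoulli with the stated mean. All base entries lie in $[\lambda+\sigma,1-\lambda-\sigma]$.

**Assumption 2. (Logging)**

A3. There are at most $s$ updates.

A4. For all $n,a,\boldsymbol x$, we have $\mathbb E_{\boldsymbol x'}\pi_n(a\mid\boldsymbol x')\ge\eta$ and $\pi_n(a\mid\boldsymbol x)\ge\nu>0$.

Thus $K\le1/\eta$, and each table has at most $\lambda^{-R}$ cells. The exploration floor $\nu$ and the perturbation size $\sigma$ may tend to zero. In Sections IV and V-B, implicit constants depend only on $\lambda$ and $\eta$.

### B. ECHO

The algorithm tests whether two consecutive groups of records show a correlation of the same sign. Set
$$W=8(s+\lceil\ln D\rceil),\qquad \gamma=\frac{\ln D}{W},\qquad \alpha=\frac{\sigma\lambda^R}{D},\qquad r=\Big\lceil\frac{10}{\lambda}\ln\frac1\lambda\Big\rceil,$$
$$\kappa_j=10^{-5}\gamma\eta^2\lambda^{2j+2},\qquad c_0=10^{-12}\eta^4\lambda^9,\qquad \Gamma=\frac{\nu\lambda^R\alpha^2}{2}.$$
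Let $\ell$ be the least positive integer such that
$$c_0\gamma^2e^{\lambda k/2}\ge 8k\quad\text{for all }k\ge\ell. \tag{1}$$
Then $\ell=O(\ln(2+s/\ln D))$.

Put $t_0=\lceil(W/\alpha)^8\rceil$ and $t_{w+1}=t_w+\lceil\gamma t_w\rceil$. For $0\le w<W$, *window* $w$ consists of records $t_w+1,\dots,t_{w+1}$. Note that $t_W\le t_0(1+2\gamma)^W\le t_0D^2$.

Steps 1 to 4 are run for each action $a$.

**Step 1: Centering.** Fix one value of each type $d$, and let $B_d$ be its indicator. Let $\hat p_d$ be the frequency of $B_d=1$ in the first $t_0$ records, clipped to $[\lambda,1-\lambda]$. For $J\subseteq\mathcal D$, put
$$g_J(\boldsymbol x)=\prod_{d\in J}(B_d-\hat p_d),\qquad\text{so that }\lambda^{|J|}\le|g_J|\le1.$$
Using one independent uniform coin per record, round $\mathbf 1\{a(n)=a\}(2y(n)-1)g_J(\boldsymbol x(n))$ to a random sign with that mean. Call it the record's $J$-sign.

**Step 2: Relevance metric.** Let $J,H$ be disjoint, with $|J\cup H|\le R$. For $u\in\{0,1\}^H$, *stratum* $u$ is the event $B_H=u$. Let $q_u$ be its true probability and $\hat q_u$ its probability under independent bits with means $\hat p_d$. Let $m_{w,u}$ be the largest odd integer at most $\gamma t_w\hat q_u/8$.

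Take the first $2m_{w,u}$ records of window $w$ in stratum $u$. Let $V_{w,u}$ be the majority of the first $m_{w,u}$ $J$-signs times the majority of the next $m_{w,u}$. If there are too few records, set $V_{w,u}=0$. Define
$$h_w(J,H)=\sum_u\hat q_uV_{w,u}.$$
The pair $(J,H)$ *passes* if $h_w(J,H)\ge\kappa_{|J|}/2$ in at least $W/2$ windows.

To test a set $T$, split it by a fixed rule into at most $r$ nonempty parts $J_i$, each of size at most $\lceil|T|/r\rceil$. The set passes if every pair $(J_i,T\setminus J_i)$ passes.

**Step 3: Growth.** Start with the list of all sets of size at most $\min(\ell,R)$. For $k=\ell+1,\dots,R$, extend each listed set of size $k-1$ by one type in every possible way. Add the extensions that pass.

**Step 4: Selection.** For each listed $T$, let $\hat y_a^T$ be the table of sample mean rewards of action $a$ given $\boldsymbol x_T$, with zero in empty cells. Let $\hat{\mathcal R}(a)$ minimize
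$$\frac1N\sum_{n:a(n)=a}\big(y(n)-\hat y_a^T(\boldsymbol x(n))\big)^2+\frac{\Gamma|T|}{2R}.$$

**Step 5: Decision.** Output $\hat a(\boldsymbol x)\in\arg\max_a\hat y_a^{\hat{\mathcal R}(a)}(\boldsymbol x)$.

## V. Performance Analysis

### A. Error Metrics

A learner *succeeds to accuracy* $\epsilon\in(0,1)$ if $\hat{\mathcal R}(a)=\mathcal R(a)$ for every $a$, and $\hat a(\boldsymbol x)$ is within $\epsilon$ of optimal at every $\boldsymbol x$. Probabilities are over the perturbation, the log and the learner's coins.

For the lower bound, the contexts form an $N\times D$ matrix of uniform signs. Once the actions and rewards are fixed, any statistic $F(\mathcal Z)$ is a multilinear polynomial in this matrix. The *degree* of a monomial is its number of entries. Its *order* is the number of distinct columns it involves. Thus $F$ has order at most $k$ exactly when it is a sum of functions that each read the actions, the rewards and at most $k$ context types. The relevance metrics of LEAR-ICT and LEAR-CCT have order at most 1 and $R$, respectively.

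Call $F$ *standardized* if, for every sequence of actions and rewards, it has mean zero and variance at most one when the contexts are resampled independently. Its *separation* on the actual log is
$$\operatorname{sep}(F)=\frac{|\mathbb EF|}{1+\sqrt{\operatorname{Var}F}}.$$

### B. Theoretical Analysis of ECHO

Fix an action $a$, write $S=\mathcal R(a)$, and let $\mu(z)\ge\lambda^R$ be the probability of cell $z$. Let $\mathcal F_t$ be generated by the logger's seed, the first $t$ records and their rounding coins.

We use the following theorem of Rogozin and Ball, as stated in [22]: *if independent real variables $Y_i$ have densities at most $M$, and $\sum_i c_i^2=1$, then $\sum_i c_iY_i$ has density at most $\sqrt2M$.*

**Proposition 1.** *Let $\beta_m(\theta)$ be the mean of the majority of $m$ independent signs of mean $\theta$, where $m$ is odd. Then*
$$\tfrac18\min(1,m\theta^2)\le\beta_m(\theta)^2\le m\theta^2.$$

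*Proof.* Write $m=2k+1$. The function $\beta_m$ is odd, and
$$\beta_m'(\theta)=m\binom{2k}{k}4^{-k}(1-\theta^2)^k.$$
We have $(2m)^{-1/2}\le\binom{2k}k4^{-k}\le m^{-1/2}$. Also $(1-\theta^2)^k\ge1/2$ when $\theta^2\le1/m$. Integrate and use monotonicity. □

The next proposition limits what the logger can know. Call time $t$ *regular* if, given $\mathcal F_t$, every entry $\bar y_a(z)$ has density at most $(3/\lambda)\sqrt{t\mu(z)}$. This event belongs to $\mathcal F_t$.

**Proposition 2.** *Under (A1) and (A2), the table entries are independent given $\mathcal F_t$. With probability $1-O(1/D)$, all of $t_0,\dots,t_{W-1}$ are regular.*

*Proof.* Each policy is a function of the seed and the observed past. Hence the likelihood depends on the tables only through its Bernoulli factors, and the posterior is a product. If action $a$ has $n$ observations in cell $z$, with $n^+$ successes, the posterior density of that entry is proportional to $v^{n^+}(1-v)^{n-n^+}$ on $I=[b_a(z)-\sigma,b_a(z)+\sigma]$.

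Put $n_*=\lceil\alpha^{-3}\rceil$. With probability $1-O(1/D)$, the following hold for all cells.

1. The true entry is at least $\alpha$ from the endpoints of $I$. The failure probability is at most $\lambda^{-R}\alpha/\sigma=1/D$.
2. Whenever $n\ge n_*$, the frequency $n^+/n$ is within $\alpha/2$ of the true entry. Given the tables, successive rewards in a cell form an initial segment of an i.i.d. sequence. The failure probability is therefore at most $2\lambda^{-R}\sum_{n\ge n_*}e^{-n\alpha^2/2}=O(1/D)$.
3. At every time $t_w$, we have $n\le2t_w\mu(z)$. This is a Chernoff bound for the contexts.

Suppose $n\ge n_*$. The posterior mode $n^+/n$ is at least $\alpha/2\ge\lambda/\sqrt n$ from the endpoints. The log-density has derivative zero there, and second derivative at least $-n/\lambda^2$ on $I$. The density therefore stays within a factor $e^{1/2}$ of its maximum on an interval of length $\lambda/\sqrt n$. Its maximum is at most $e^{1/2}\sqrt n/\lambda\le(3/\lambda)\sqrt{t_w\mu(z)}$.

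Suppose $n<n_*$. The log-density is $(n_*/\lambda)$-Lipschitz, and $\lambda/n_*\le\sigma$. The same reasoning bounds the density by $en_*/\lambda$. This suffices because $t_0\lambda^R\ge n_*^2$. □

**Proposition 3.** *Under (A1)–(A4), with probability $1-O(1/D)$:*

*(i) every $T\subseteq S$ with $|T|\ge\ell$ passes;*

*(ii) at most $(64Wt_W2^R/\kappa_R)^r$ sets $T\subseteq\mathcal D$ with $\ell\le|T|\le R$ pass.*

*Proof.* **Preliminaries.** With probability $1-O(1/D)$, all $\hat p_d$ are within $\lambda/(2D)$ of their true values. We work on this $\mathcal F_{t_0}$-measurable event. The true and estimated laws of $(B_1,\dots,B_D)$ are then within a factor $(1+1/(2D))^D<2$ of each other. In particular,
$$q_u/2\le\hat q_u\le2q_u,\qquad \gamma t_wq_u/32\le m_{w,u}\le\gamma t_wq_u/4. \tag{2}$$

Call a window *clean* if its policy is constant and every stratum, for every $|H|\le R$, has enough records. By (2) and a Chernoff bound, the probability of any shortage is at most
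$$W(2D+1)^R\exp(-\gamma t_0\lambda^R/8)=O(1/D).$$
If there is no shortage, at most $s\le W/8$ windows are not clean.

Update times may depend on the data, so we do not condition on cleanliness. Instead, generate each window from its own infinite i.i.d. tape of contexts and uniform variables, which determine actions, rewards and rounding. Running the entire tape with the frozen policy $\pi=\pi_{t_w+1}$ defines *frozen* votes $V^*_{w,u}$ and a frozen score $h_w^*$. On a clean window, $h_w=h_w^*$.

Fix $T$ of size $k\ge\ell$ and one of its pairs $(J,H)$. Given $\mathcal F_{t_w}$ and the tables, the frozen votes are independent across strata. Their means are $\beta_{m_{w,u}}(\theta_u)^2$, where
$$\theta_u=\mathbb E_{\boldsymbol x}[G_wg_J\mid B_H=u],\qquad G_w(\boldsymbol x)=\pi(a\mid\boldsymbol x)(2\bar y_a(\boldsymbol x_S)-1).$$

We have $\sum_u\hat q_u^2\le e^{-\lambda|H|}$. Under any conditioning that makes the votes independent, Hoeffding's inequality bounds the probability of a one-sided deviation of $h_w^*$ by $\kappa_{|J|}/4$ by
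$$\exp\big(-\kappa_{|J|}^2e^{\lambda|H|}/32\big)\le\exp\big(-c_0\gamma^2e^{\lambda k/2}\big)\le e^{-8k}. \tag{3}$$
The first inequality uses $|J|\le k/r+1$ and $\lambda+4\ln(1/\lambda)\le5\ln(1/\lambda)$. The second is (1).

If $W$ adapted events each have conditional probability at most $e^{-8k}$, a union bound over subsets of windows gives
$$\mathbb P(\text{at least }W/4\text{ occur})\le2^We^{-2kW}\le D^{-3k}. \tag{4}$$
Summed over all sets $T$ and their pairs, this is $O(D^{-2})$.

**Proof of (i).** Let $T\subseteq S$. Condition on $\mathcal F_{t_w}$ only, and suppose $t_w$ is regular. Write $\bar\pi(z)$ and $\pi_u$ for the probabilities of action $a$ under $\pi$ given cell $z$ and stratum $u$. Then
$$\theta_u=\sum_{z\text{ in stratum }u}\frac{\mu(z)}{q_u}\bar\pi(z)g_J(z)(2\bar y_a(z)-1).$$
Different strata involve disjoint cells. By Proposition 2, the $\theta_u$ are independent, and hence so are the frozen votes.

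The variables $Y_z=\sqrt{t_w\mu(z)}\,\bar y_a(z)$ have densities at most $3/\lambda$. By Jensen's inequality, the squared coefficients of the $Y_z$ in $\theta_u$ sum to at least
$$\varrho_u^2:=\frac{4\lambda^{2|J|}\pi_u^2}{t_wq_u}.$$
The Rogozin–Ball bound gives $|\theta_u|\ge\lambda\varrho_u/17$ with probability at least $1/2$. Proposition 1 and (2) now give
$$\mathbb E[V^*_{w,u}\mid\mathcal F_{t_w}]\ge\frac1{16}\cdot\frac{\gamma\lambda^{2|J|+2}\pi_u^2}{2312}.$$
Since $\sum_u\hat q_u\pi_u^2\ge\frac12\sum_uq_u\pi_u^2\ge\eta^2/2$, the conditional mean of $h_w^*$ is at least $\kappa_{|J|}$.

Consider the event that $t_w$ is regular, window $w$ is clean, and $h_w<\kappa_{|J|}/2$. It belongs to $\mathcal F_{t_{w+1}}$, and by (3) its probability given $\mathcal F_{t_w}$ is at most $e^{-8k}$. By (4), we may assume it occurs in fewer than $W/4$ windows. Together with Proposition 2, this shows that at least $5W/8$ windows reach the threshold.

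**Proof of (ii).** Now let $T$ be arbitrary, and add the tables to the filtration. Apply (3) and (4) to the event that window $w$ is clean and $h_w\ge\kappa_{|J|}/2$, although the conditional mean of $h_w^*$ is below $\kappa_{|J|}/4$. We may assume it occurs in fewer than $W/4$ windows, for every pair.

A passing pair reaches the threshold in at least $3W/8$ clean windows. Hence, for some $w$,
$$\frac{\kappa_R}{4}\le\sum_u\hat q_um_{w,u}\theta_u^2\le4t_W\sum_u(q_u\theta_u)^2. \tag{5}$$

Let $\phi_A=g_A/\prod_{d\in A}\sqrt{\hat p_d(1-\hat p_d)}$. These functions form an orthonormal basis for the estimated law of the bits. Put $\hat G_w(A)=\mathbb E_{\boldsymbol x}[G_w\phi_A]$, with the expectation under the true law. These are the coefficients of $\mathbb E[G_w\mid B]$ multiplied by the density ratio of the two laws, a function bounded by 2. Thus
$$\sum_{A\subseteq\mathcal D}\hat G_w(A)^2\le4. \tag{6}$$

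Use the expansion $\mathbf 1\{B_H=u\}=\hat q_u\sum_{A\subseteq H}\phi_A(u)\phi_A$, and the fact that $g_J$ is $\phi_J$ times a constant at most one. Orthonormality gives
$$\sum_u(q_u\theta_u)^2\le\sum_u\frac{(q_u\theta_u)^2}{\hat q_u}\le\sum_{A\subseteq H}\hat G_w(J\cup A)^2.$$

Call a set $E$ *heavy* if $\hat G_w(E)^2\ge\kappa_R/(16t_W2^R)$ for some $w$. By (6), there are at most $64Wt_W2^R/\kappa_R$ heavy sets. By (5), each part $J_i$ of a passing set $T$ satisfies $J_i\subseteq E_i\subseteq T$ for some heavy $E_i$. Therefore $T$ is a union of at most $r$ heavy sets, which proves (ii). □

**Proposition 4.** *Assume (A1), (A2) and (A4), with any number of updates. For a sufficiently large constant $C_1$, suppose $N/\ln N\ge\nu^{-2}\epsilon^{-4}\alpha^{-C_1}$. With probability $1-O(1/D)$, Step 4 selects $S$ from every list of sets of size at most $R$ that contains $S$, and $\|\hat y_a^S-\bar y_a\|_\infty\le\epsilon/2$.*

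*Proof.* Condition on the tables. For a $[0,1]$-valued function $f$ of at most $R$ types, define
$$\hat{\mathcal E}(f)=\frac1N\sum_{n:a(n)=a}\Big[(y(n)-f(\boldsymbol x(n)))^2-(y(n)-\bar y_a(\boldsymbol x_S(n)))^2\Big],$$
$$\mathcal E(f)=\frac1N\sum_n\mathbb E_{\boldsymbol x}\big[\pi_n(a\mid\boldsymbol x)(f-\bar y_a)^2\big]\ge\nu\,\mathbb E_{\boldsymbol x}(f-\bar y_a)^2.$$
Their difference is an average of bounded martingale differences. Rounding values to multiples of $1/N$ leaves at most $(D+1)^R(N+1)^{\lambda^{-R}}$ functions. By Azuma's inequality, with probability $1-1/D$,
$$\sup_f|\hat{\mathcal E}(f)-\mathcal E(f)|\le e_N=O\big(\sqrt{\lambda^{-R}\ln N/N}\big).$$
The hypothesis on $N$ ensures $e_N\le\min\{\Gamma/(8R),\nu\lambda^R\epsilon^2/4\}$.

For each $d\in S$, fix two cells that differ only in type $d$. With probability at least $1-R\alpha/\sigma\ge1-1/D$, the entries in every such pair differ by at least $\alpha$. By independence of the contexts, any $f$ that ignores some $d\in S$ then has $\mathcal E(f)\ge\nu\lambda^R\alpha^2/2=\Gamma$.

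Compare the penalized values of $\hat{\mathcal E}$. For $S$, the value is at most $\Gamma|S|/(2R)\le\Gamma/2$. For a set missing an element of $S$, it is at least $\Gamma-e_N$. For a strict superset, it is at least $\Gamma(|S|+1)/(2R)-e_N$. So $S$ is the unique minimizer.

Finally, $\hat{\mathcal E}(\hat y_a^S)\le0$ gives $\nu\lambda^R\|\hat y_a^S-\bar y_a\|_\infty^2\le e_N$. □

**Theorem 1. Relevance Discovery under $s$ Updates.** *Assume smoothed tables and (A1)–(A4). There is a constant $C_1=C_1(\lambda,\eta)$ such that, if*
$$\frac N{\ln N}\ge\frac1{\nu^2\epsilon^4}\left(\frac{(s+1)D2^R}{\sigma}\right)^{C_1},$$
*then, with probability $1-O(1/D)$, ECHO succeeds to accuracy $\epsilon$ in time*
$$D^{\,C_1\ln(2+s/\ln D)}\,N^{C_1}.$$

*Proof.* For large $C_1$, we have $N\ge t_W$ and Proposition 4 applies. By Proposition 3(i), the growth step reaches $S$ through a chain of its subsets, unless $S$ is already in the initial list. By Proposition 3(ii), the list has at most $(D+1)^\ell+N^{O(1)}$ members. Each has at most $D$ extensions, and each test or fit takes time $N^{O(1)}$.

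Apply Proposition 4 and a union bound over the at most $1/\eta$ actions. Maximizing reward estimates that are uniformly within $\epsilon/2$ gives an $\epsilon$-optimal action. □

**Corollary 1. Polynomial Time for Logarithmically Many Updates.** *Under the same assumptions, let $R=O(\log D)$ and let $1/\sigma,1/\nu,1/\epsilon$ be polynomial in $D$. If the logger makes $O(\log n)$ updates in its first $n$ records, ECHO succeeds with probability $1-O(1/D)$ using polynomially many records and polynomial time.*

*Proof.* Use the first $D^C$ records for a large constant $C$. Then $s=O(\log D)$. □

### C. Theoretical Analysis of a Concealing Logger

**The instance.** Contexts are uniform on $\{\pm1\}^D$, and $K=2$, $R=\lfloor\log_2D\rfloor$, $\sigma=1/16$. Action 1 has a uniformly random relevant set $S$ of size $R$ and base table $1/2+\chi(z)/8$, where $\chi(z)=\prod_{d\in S}z_d$. Action 2 has no relevant contexts and base mean $1/2$. With the logger below, (A1)–(A4) hold for $\lambda=\eta=\nu=1/4$.

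For $N\ge D$, discovering $S$ allows one to distinguish this log from a log with resampled contexts. Indeed, the parity on $S$ has constant empirical correlation with action 1's signed rewards, whereas after resampling, with high probability, no parity of size $R$ does. We bound this easier detection task.

**Theorem 2. Concealment by $s$ Updates.** *For every $C\ge1$ there are $c,C'>0$ such that the following holds for large $D$, all $N\le D^C$, and $C'\ln D\le s\le D^c$. Put*
$$k=\tfrac12\ln(s/\ln D),\qquad\Delta=\tfrac12k\ln D.$$
*On the instance above, there is a logger that knows $S$, makes at most $s$ updates at fixed times, and keeps all action probabilities within $D^{-0.1}$ of $1/2$, such that*
$$\operatorname{sep}(F)\le D^{-0.04}$$
*for every standardized $F$ whose monomials each have order at most $k$ or degree at most $\Delta$.*

We take $C'=16(12800C)^4$ and $c=e^{-30C}/8$. In this subsection, set
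$$\gamma=\frac{100C\ln D}{s},\qquad j=\lfloor R/20\rfloor,\qquad t_*=32\cdot2^R\ln(D^2N).$$
Then $2^{-R}\le\gamma\le1/256$.

**The schedule.** A batch that starts after $t$ records has length $\lceil\gamma2^R\rceil$ if $t<t_*$, and $\lceil\gamma t\rceil$ otherwise. The last batch is cut off at $N$. The number of batches is at most
$$2+\big(32\ln(D^2N)+2\ln N\big)/\gamma\le s.$$

**The policy.** Let $f=2\bar y_1-1$, and let $\bar f$ be its posterior mean at the start of a batch. Both $\chi f$ and $\chi\bar f$ take values in $[1/8,3/8]$. Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $j$ on the uniform cube $\{\pm1\}^S$. Its range has dimension at most $2^{0.3R}$.

On this range, $p\mapsto\Pi(\chi\bar fp)$ is symmetric with eigenvalues at least $1/8$. The logger solves $\Pi(\chi\bar fp)=-\Pi\bar f$ and sets $\psi=\chi p$. Since $R-j>j$,
$$\Pi\psi=0,\qquad\Pi\big((1+\psi)\bar f\big)=0,\qquad\|\psi\|_\infty\le8\cdot2^{0.15R}\|\Pi\bar f\|_2. \tag{7}$$

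Call the batch *good* if two conditions hold at its start. First, $\|\Pi\bar f\|_2\le2^{-0.3R}$. Second, if $t\ge t_*$, every cell has at least $t2^{-R}/8$ observations of action 1. In a good batch, the logger takes action 1 with probability $(1+\psi(\boldsymbol x_S))/2$. Otherwise it uses a fair coin. By (7), all probabilities are within $D^{-0.1}$ of $1/2$.

**Proposition 5.** *The event $\mathcal G$ that every batch is good has probability at least $1-2D^{-0.1}$.*

*Proof.* Fix $S$. The process $\Pi\bar f$ is the posterior-mean martingale of $\Pi f=2\Pi\xi_1$, and $\mathbb E\|\Pi f\|_2^2\le2^{0.3R}2^{-R}$. By Doob's inequality, its norm ever exceeds $2^{-0.3R}$ with probability at most $2^{-0.1R}$.

Each record gives an observation of action 1 in a specified cell with conditional probability at least $2^{-R}/4$. A count condition therefore fails with probability at most $e^{-t_*2^{-R}/32}=1/(D^2N)$. There are at most $DN$ such conditions. □

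The rewards of action 2 can be generated in advance, independently of everything else, and the logger ignores them. We condition on them. Encode each record's outcome as $o=0$ for action 2 and $o=2y-1$ for action 1.

Let $Q$ be the reference law under which records are independent, contexts are uniform, and $o$ independently takes values $0,1,-1$ with probabilities $1/2,1/4,1/4$.

For $U\subseteq S$ and $0<\rho\le1$, the *view* consists of all outcomes and the columns in $U$, with each context entry flipped independently with probability $(1-\rho)/2$. Let $L_{U,\rho}$ be the $Q$-density of the measure $\mathbb P(\text{view}\in\cdot\,,\mathcal G\mid S)$.

**Proposition 6.** *For every $S$, $U\subseteq S$ and $\rho$,*
$$\|L_{U,\rho}\|_{L^2(Q)}^2\le\exp\Big(s(128\gamma)^2(1+\rho^4)^{|U|}+2N\rho^{2j}\mathbf 1\{|U|>j\}\Big).$$

*Proof.* **One batch.** Condition on the full past before a good batch of length $n$. The entries of $f$ are independent under the posterior. If cell $z$ has $n_z$ observations, its negative log-density has second derivative at least $n_z/4$ on an interval. The same holds after any exponential tilt.

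The Brascamp–Lieb inequality [23] says that a density $e^{-V}$ on an interval, with $V''\ge b>0$, has variance at most $1/b$. Every tilt therefore has variance at most $\min(1,4/n_z)$. Integrating the second derivative of the log moment generating function gives
$$\mathbb Ee^{\tau(f(z)-\bar f(z))}\le e^{v\tau^2/2}\quad\text{for all }\tau,$$
where $v=1$ if $t<t_*$ and $v=32\cdot2^R/t$ otherwise. In both cases,
$$nv2^{-R}\le64\gamma. \tag{8}$$

Let $\mathcal N$ multiply the Fourier coefficient at $A$ by $\rho^{|A|}\mathbf 1\{A\subseteq U\}$. Given $f$, one viewed record has $Q$-density
$$l_f=1+(2o^2-1)\mathcal N\psi+o\,\mathcal N\big((1+\psi)f\big).$$
For independent posterior draws $f,f'$,
$$\langle l_f,l_{f'}\rangle=1+\|\mathcal N\psi\|_2^2+\tfrac12\big\langle\mathcal N((1+\psi)f),\mathcal N((1+\psi)f')\big\rangle.$$
Degrees above $j$ contribute at most $e_U:=2\rho^{2j}\mathbf 1\{|U|>j\}$. By (7), the remaining contribution beyond the initial 1 is
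$$X=\tfrac12\sum_{A\subseteq U,\ |A|\le j}\rho^{2|A|}Z_AZ_A',$$
where $Z_A$ is the coefficient of $(1+\psi)(f-\bar f)$ at $A$, and $Z'_A$ is defined likewise from $f'$.

Independence of the cells, $|1+\psi|\le2$, and Parseval's identity give
$$\mathbb E\exp\Big(\sum_A\tau_AZ_A\Big)\le\exp\Big(2v2^{-R}\sum_A\tau_A^2\Big).$$
The right side is the moment generating function of independent centered Gaussians of variance $4v2^{-R}$. To bound $\mathbb Ee^{nX}$, replace first $Z$ and then $Z'$ by such Gaussians. By (8) and $128\gamma\le1/2$,
$$\mathbb Ee^{nX}\le\prod_{A\subseteq U}\big(1-(128\gamma\rho^{2|A|})^2\big)^{-1/2}\le\exp\big((128\gamma)^2(1+\rho^4)^{|U|}\big).$$

The viewed batch has density $\Lambda=\mathbb E_f\,l_f^{\otimes n}$. Since $\langle l_f,l_{f'}\rangle\ge0$,
$$\|\Lambda\|_2^2=\mathbb E\langle l_f,l_{f'}\rangle^n\le\exp\big((128\gamma)^2(1+\rho^4)^{|U|}+ne_U\big). \tag{9}$$

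**All batches.** Let $L_b$ be the density of the first $b$ viewed batches on the event that all $b$ are good. Then $L_b$ equals $L_{b-1}$ times
$$\mathbb E\big[\mathbf 1\{\text{batch }b\text{ is good}\}\,\Lambda\ \big|\ \text{earlier views, earlier batches good}\big].$$
For each value of the earlier views, this is a mixture of zero and densities satisfying (9). By convexity of the norm, it also satisfies (9). Multiplying these bounds over at most $s$ batches proves the claim. □

*Proof of Theorem 2.* For nonempty $U\subseteq S$, choose $\rho^4=\min(1,k/|U|)$. Then $(1+\rho^4)^{|U|}\le e^k$, and the choice of $C'$ gives
$$s(128\gamma)^2e^k\le\tfrac14\ln D.$$
For large $D$, we have $j\ge(\ln D)/15$ and $k/j\le8c$. If $|U|>j$, it follows that $\rho^{2j}\le(8c)^{j/2}\le D^{-C}$. Proposition 6 therefore yields
$$\|L_{U,\rho}\|_2^2\le e^2D^{1/4}.$$

Expand $L_{S,1}$ in context monomials, with coefficients depending on the outcomes. For a monomial of degree $i$ whose set of columns is $U$, passing to $L_{U,\rho}$ multiplies its coefficient by $\rho^i$. If $|U|\le k$, this factor is one. If $|U|>k$ and $i\le\Delta$, then
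$$\rho^{-2i}\le(|U|/k)^{\Delta/2}\le e^{\Delta|U|/(2k)}=D^{|U|/4}.$$
Thus the monomials permitted by the theorem and having column set $U$ have total squared coefficient at most $e^2D^{|U|/2}$, averaged over the outcomes under $Q$.

Now average over $S$. A monomial with column set $U$ has coefficient zero unless $U\subseteq S$. By Cauchy–Schwarz, the permitted nonconstant part of $\mathbb E_SL_{S,1}$ has squared norm at most
$$e^2\sum_{U\ne\emptyset}\mathbb P(U\subseteq S)^2D^{|U|/2}\le e^2\sum_{i\ge1}\Big(\frac{R^2}{\sqrt D}\Big)^i=O\Big(\frac{R^2}{\sqrt D}\Big).$$

A standardized $F$ has no constant term and has $L^2(Q)$-norm at most one. Hence $|\mathbb E[F\mathbf 1_{\mathcal G}]|\le D^{-0.2}$ for large $D$. This holds for every value of action 2's rewards, and so also on average. By Proposition 5 and Cauchy–Schwarz,
$$|\mathbb EF|\le D^{-0.2}+\sqrt2D^{-0.05}\big(|\mathbb EF|+\sqrt{\operatorname{Var}F}\big).$$
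Rearranging proves the theorem. □

### D. Comparison of the Upper and Lower Bounds

The two analyses identify the same number of jointly examined context types.

**Corollary 2. Tight Order of Relevance Tests.** *Let $C$ be a sufficiently large constant and $N=\lfloor D^C\rfloor$. For the instance, logger and range of $s$ in Theorem 2, the least order at which a standardized statistic can have separation tending to infinity is $\Theta(\ln(s/\ln D))$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, use the parameters of Section IV with $a=1$ and the exact values $\hat p_d=1/2$. For large $C$, and hence small $c$, we have $t_W\le N$ and $\ell<R$.

Let $F_0$ be the number of sets of size $\ell$ that pass, averaged over the rounding coins. It has order at most $\ell$.

Suppose $T$ contains a column independent of the rest of the log. For the part $J$ containing that column, the $J$-signs are independent and fair given the other columns, actions and rewards. The votes are then independent with mean zero. By (3) and (4), $T$ passes with probability at most $D^{-3\ell}$. The total contribution of such sets to $F_0$ has second moment at most $D^{2\ell}D^{-3\ell}=D^{-\ell}$.

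After the contexts are resampled, every set is of this kind. Subtracting the resampled mean from $F_0$ therefore gives a standardized statistic $F$ with $|F-F_0|\le D^{-\ell/2}$.

On the actual log, every $T\not\subseteq S$ is of this kind. The subsets of $S$ contribute at most $\binom R\ell$. By Proposition 3(i), their expected contribution is $(1-o(1))\binom R\ell$. Thus $\mathbb EF=(1-o(1))\binom R\ell$ and $\sqrt{\operatorname{Var}F}=o\big(\binom R\ell\big)$. Since $\binom R\ell\ge R\to\infty$, the separation tends to infinity. □

For $R=\lfloor\log_2D\rfloor$ and the other parameters as in Corollary 1, the results can be summarized as follows.

| Number of updates | Time of ECHO, for every admissible logger | Order needed on the instance of Section V-C |
|---|---|---|
| $O(\log D)$ | $D^{O(1)}$ | $O(1)$ |
| $(\log D)^{1+\delta}$, fixed $\delta>0$ | $D^{O(\log\log D)}$ | $\Theta(\log\log D)$ |
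| $D^c$ | $D^{O(\log D)}$ | $\Theta(R)$ |

In every row, Proposition 4 shows that exhaustive search recovers the relevant sets from polynomially many records. The logger leaves the necessary information in the log, but makes it inaccessible to tests on few context types.

## VI. Conclusions

For independent contexts and smoothed binary rewards, under (A1)–(A4), logarithmically many relevant contexts per action can be discovered in polynomial time when the logging policy changes logarithmically often. No model of the policies or their update times is needed. With more updates, even a nearly uniform logger can force tests to examine $\Theta(\log(s/\log D))$ context types together.

Three limitations remain. The algorithm relies on independence of the contexts. It also relies on reward noise, which prevents the logger from learning the tables exactly. Finally, Theorem 2 covers low-order and low-degree statistics and does not establish hardness for all algorithms. We have not optimized the constants, and we report no numerical results.
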